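\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\mbf}{\mathbf}
\newcommand{\mbb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\bs}{\boldsymbol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Short Proof of the Outage Common Randomness Capacity Formula for Multiple-Antenna Slow Fading Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the generation of common randomness (CR) from a finite memoryless source pair with one-way communication over a power-constrained multiple-input multiple-output (MIMO) slow fading channel with white Gaussian noise. We give a short, self-contained proof of the formulas of Ezzine, Wiese, Deppe and Boche for the outage transmission capacity and the outage CR capacity. It holds for every state distribution and every outage level $0\le\eta<1$, whether or not the receiver knows the state. The main observation is that the rows of the received matrix lie in the span of the rows of the codeword and of the noise, whatever the state is. Consequently, one event that does not involve the state guarantees correct decoding for all non-outage states at once. This replaces the approximation of a compound channel by finitely many channels.
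\end{abstract}

\section{Introduction}
Common randomness (CR) is a random variable that separated terminals both know with high probability. It is a basic resource for distributed protocols \cite{survey}, and in particular for identification via channels \cite{AD,AC}. Ahlswede and Csisz\'ar \cite{AC} determined how much CR two terminals can extract from correlated finite sources when one of them may talk to the other over a rate-limited link.

Over a slow fading channel, the gain is random but fixed for a whole block, and performance is measured by capacity versus outage \cite{OSW,telatar}. Ezzine, Wiese, Deppe and Boche \cite{EWDB} carried this notion over to CR generation. Their main theorem states that, for a MIMO channel with arbitrary state distribution, the $\eta$-outage CR capacity is given by the Ahlswede--Csisz\'ar formula evaluated at the $\eta$-outage transmission capacity. They also give a formula for the latter.

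Most of the work lies in the direct part of the transmission formula. A single deterministic code must have small maximum error on a set of states of probability at least $1-\eta$, with no slack in $\eta$. The proof in \cite{EWDB} follows the compound channel method of \cite{BBT,RV}. It proves exponential error bounds for finite families of channels and extends them to a bounded family by a net and a likelihood ratio estimate. It then reaches unbounded gains by making the input covariance non-singular and using degradedness. The later paper \cite{EWDB2} takes the same route. For general MIMO channels, it states lower and upper bounds that agree outside a countable set of values of $\eta$.

A different line of work treats the error probability averaged over the state. Examples are the MIMO results of Yang, Durisi, Koch and Polyanskiy \cite{YDKP} and the recent results of Han and Yagi \cite{HY} on scalar multiple-access channels. An averaged bound leaves an exceptional set of states of small positive probability, so it does not by itself give the guarantee required here.

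The main contribution of this paper is a direct proof of that guarantee. If $\mbf B\mbf S$ is sent, where $\mbf B$ is a fixed precoder, then every row of the output $\mbf g\mbf B\mbf S+\bs\xi^n$ lies in the span of the rows of $\mbf S$ and $\bs\xi^n$. This subspace has bounded dimension and does not depend on the gain $\mbf g$. A wrong codeword that is far from it is far from the output for every $\mbf g$. One union bound and one expurgation therefore serve all non-outage states. No net, bound on the gain, comparison of channels or non-singular covariance is needed. We obtain both formulas of \cite{EWDB} for every $0\le\eta<1$. In particular, the upper bounds of \cite{EWDB2} are always tight.

The other ingredients are known, and we prove them in the form that we need. The decoder is a variant of the subspace-angle decoder of \cite{YDKP}, where the beta distribution also appears. Closely related determinant metrics are used by Lomnitz and Feder \cite{LF} and by Elkayam and Feder \cite{EF1}. A related projection argument, supplemented there by a net, occurs in \cite{EF2}. For the sources, we replace the typicality argument of \cite{AC,EWDB} by the exponential representation of Li and El Gamal \cite{LEG} and a finite-alphabet form of the matching argument of Li and Anantharam \cite{LA}. The same construction covers zero outage capacity, which cannot be approached from below. Both converses come from one lemma, which selects a single state as in the transmission converse of \cite{EWDB}. The single-letterization is the classical one \cite{AK}.

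\textit{Paper Outline:} Section \ref{sec:model} contains the model and the statements. Sections \ref{sec:tr} and \ref{sec:cr} prove the transmission formula and the CR formula. Section \ref{sec:univ} constructs the code on which both direct parts rest, and Section \ref{sec:concl} concludes.

\textit{Notation:} Logarithms and information quantities are to base $2$, and $h$ is differential entropy. We write $U-X-Y$ for a Markov chain. For a matrix $\mbf A$, $\mbf A^H$ is its conjugate transpose and $\langle\mbf A\rangle$ is the complex span of its rows. The positive semi-definite order is $\preceq$. The compact set of positive semi-definite $N_T\times N_T$ matrices of trace at most $P$ is $\mc Q_P$.

\section{System Model, Definitions and Results}
\label{sec:model}
\subsection{System Model for CR Generation}
\label{sec:sys}
The model and the definitions are those of \cite{EWDB}. Terminal $A$ observes $X^n$ and Terminal $B$ observes $Y^n$, where the pairs $(X_i,Y_i)$ are i.i.d.\ with law $P_{XY}$ on a finite set $\mc X\times\mc Y$. The channel from $A$ to $B$ is
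\[
\bs Z^n=\mbf G\bs T^n+\bs\xi^n,\qquad \bs T^n\in\mbb C^{N_T\times n},\quad \bs Z^n\in\mbb C^{N_R\times n}.
\]
The state $\mbf G$ is a random $N_R\times N_T$ complex matrix with an arbitrary known law. The noise $\bs\xi^n$ has i.i.d.\ $\mc N_{\mbb C}(0,\sigma^2)$ entries, with $\sigma>0$. The source, the state and the noise are independent. Every input must satisfy
\begin{equation}
\tr\big(\bs T^n(\bs T^n)^H\big)\le nP. \label{eq:power}
\end{equation}

In a protocol of block-length $n$, Terminal $A$ computes $K=\Phi(X^n)$ and sends $\bs T^n=\Lambda(X^n)$. Terminal $B$ computes $L=\Psi(Y^n,\bs Z^n,\mbf G)$. Both $K$ and $L$ take values in a finite set $\mc K$.

\subsection{Definitions and Main Results}
Fix $0\le\eta<1$.

\begin{definition}
A code $\Gamma$ of length $n$ has $|\Gamma|$ codewords $\mbf t_\ell$ satisfying \eqref{eq:power} and, for each state $\mbf g$, disjoint decoding regions $\mc D_\ell^{(\mbf g)}$. Its maximum error in state $\mbf g$ is
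\[
e(\Gamma,\mbf g)=\max_\ell\,\mbb P\big[\mbf g\mbf t_\ell+\bs\xi^n\notin\mc D_\ell^{(\mbf g)}\big].
\]
A rate $R$ is achievable if, for all $\theta,\delta>0$ and all large $n$, some code of length $n$ has $\log|\Gamma|\ge n(R-\delta)$ and $\mbb P[e(\Gamma,\mbf G)\le\theta]\ge1-\eta$. The $\eta$-outage capacity $C_\eta$ is the supremum of these rates.
\end{definition}

Put
\[
f(\mbf g,\mbf Q)=\log\det\big(\mbf I+\sigma^{-2}\mbf g\mbf Q\mbf g^H\big),\qquad
R_\eta=\sup\Big\{R:\inf_{\mbf Q\in\mc Q_P}\mbb P[f(\mbf G,\mbf Q)<R]\le\eta\Big\}.
\]
Since $0\le f(\mbf g,\mbf Q)\le N_R\log(1+P\lVert\mbf g\rVert^2/\sigma^2)$ and $\eta<1$, we have $0\le R_\eta<\infty$.

\begin{theorem}
\label{thm:tr}
For every law of $\mbf G$ and every $0\le\eta<1$, $C_\eta=R_\eta$.
\end{theorem}

\begin{definition}
A number $H_0$ is an achievable CR rate if there is a constant $c\ge0$ such that, for all $\alpha,\delta>0$ and all large $n$, some protocol of block-length $n$ satisfies
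\begin{equation}
\mbb P\big[\mbb P[K\ne L\mid\mbf G]\le\alpha\big]\ge1-\eta,\qquad
|\mc K|\le2^{cn},\qquad H(K)>n(H_0-\delta). \label{eq:cr}
\end{equation}
The $\eta$-outage CR capacity $C_{\eta,CR}$ is the largest achievable CR rate.
\end{definition}

\begin{theorem}
\label{thm:cr}
For the model of Section \ref{sec:sys}, every law of $\mbf G$ and every $0\le\eta<1$,
\[
C_{\eta,CR}=\max_{\substack{U:\ U-X-Y\\ I(U;X)-I(U;Y)\le C_\eta}}I(U;X).
\]
\end{theorem}

\begin{remark}
The converses allow Terminal $B$ to use $\mbf G$, while the direct proofs never use it. Both theorems thus hold with and without state information at the receiver.
\end{remark}

\subsection{Auxiliary Result}
Both direct proofs rest on the following theorem, which is proved from first principles in Section \ref{sec:univ}.

\begin{theorem}
\label{thm:univ}
Let $\mbf Q\in\mc Q_P$, $0\le R<R'$ and $\theta>0$. For all large $n$, there is a code $\Gamma$ of length $n$ and size $\lceil2^{nR}\rceil$, with decoding regions independent of the state, such that
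\[
e(\Gamma,\mbf g)\le\theta\quad\text{for every }\mbf g\text{ with }f(\mbf g,\mbf Q)\ge R'.
\]
\end{theorem}

In particular, $\sup_{\mbf Q\in\mc Q_P}\inf_{\mbf g\in\mc G}f(\mbf g,\mbf Q)$ is achievable on the compound channel given by any non-empty set $\mc G$ of gains. For closed and bounded $\mc G$, this is \cite[Theorem 3]{EWDB}.

\section{Proof of Theorem \ref{thm:tr}}
\label{sec:tr}
\subsection{Direct Proof}
Rate $0$ is achieved by a single codeword, so let $0\le R<R'<R_\eta$. Then $\inf_{\mbf Q}\mbb P[f(\mbf G,\mbf Q)<R']\le\eta$. Take a minimizing sequence $\mbf Q_k$, which we may assume converges to some $\mbf Q\in\mc Q_P$. If $f(\mbf g,\mbf Q)<R'$, then $f(\mbf g,\mbf Q_k)<R'$ for all large $k$. Hence Fatou's lemma gives
\[
\mbb P[f(\mbf G,\mbf Q)<R']\le\liminf_{k\to\infty}\mbb P[f(\mbf G,\mbf Q_k)<R']\le\eta.
\]
The code of Theorem \ref{thm:univ} therefore satisfies $\mbb P[e(\Gamma,\mbf G)\le\theta]\ge1-\eta$. Thus $C_\eta\ge R_\eta$.

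\subsection{Converse Proof}
We allow side information in the next lemma, so that it also applies to CR generation.

\begin{lemma}
\label{lem:conv}
Let $(K,\tilde Y,\bs T^n)$ be finitely valued and independent of $\bs\xi^n$, with $K\in\mc K$ and $\bs T^n$ satisfying \eqref{eq:power}. Let $\mc S$ be a set of states with $\mbb P[\mbf G\in\mc S]\ge1-\eta$. Suppose that, for each $\mbf g\in\mc S$, some function of $(\tilde Y,\mbf g\bs T^n+\bs\xi^n)$ equals $K$ with probability at least $1-\alpha$. Then
\[
H(K|\tilde Y)\le nR_\eta+1+\alpha\log|\mc K|.
\]
\end{lemma}
\begin{proof}
Let $\mbf Q_i=\mbb E[\bs T_i\bs T_i^H]$, where $\bs T_i$ is the $i$th column of $\bs T^n$. By \eqref{eq:power}, $\mbf Q=\frac1n\sum_i\mbf Q_i$ lies in $\mc Q_P$. For $R>R_\eta$ we have $\mbb P[f(\mbf G,\mbf Q)<R]>\eta$, so some $\mbf g\in\mc S$ has $f(\mbf g,\mbf Q)<R$. Put $\bs Z^n=\mbf g\bs T^n+\bs\xi^n$. The Gaussian maximum entropy bound and the concavity of $\log\det$ give
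\[
I(K;\bs Z^n|\tilde Y)\le I(K,\tilde Y,\bs T^n;\bs Z^n)=h(\bs Z^n)-h(\bs\xi^n)\le\sum_{i=1}^n f(\mbf g,\mbf Q_i)\le nf(\mbf g,\mbf Q)<nR.
\]
By Fano's inequality, $H(K|\tilde Y,\bs Z^n)\le1+\alpha\log|\mc K|$. Add the two bounds and let $R\downarrow R_\eta$.
\end{proof}

Suppose that $\mbb P[e(\Gamma,\mbf G)\le\theta]\ge1-\eta$. Apply the lemma with $K$ a uniform message, $\bs T^n=\mbf t_K$, $\tilde Y$ constant and $\mc S=\{\mbf g:e(\Gamma,\mbf g)\le\theta\}$. This gives $(1-\theta)\log|\Gamma|\le nR_\eta+1$. Dividing by $n$ and letting $n\to\infty$ and $\theta\to0$ shows that $C_\eta\le R_\eta$. \hfill$\square$

\section{Proof of Theorem \ref{thm:cr}}
\label{sec:cr}
For $U-X-Y$, write $\Delta(U)=I(U;X)-I(U;Y)=I(U;X|Y)$. We first record a standard fact, which shows that the maximum in Theorem \ref{thm:cr} is attained.

\begin{lemma}
\label{lem:compact}
The pairs $(I(U;X),\Delta(U))$ with $U-X-Y$ form a compact set, and each of them is attained by a finitely valued $U$.
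\end{lemma}
\begin{proof}
For a distribution $q$ on $\mc X$, let $\varphi(q)=(q,H(q),H(qP_{Y|X}))$. The image of $\varphi$ is compact, and so is its convex hull, by Carath\'eodory's theorem. For every $U$, this hull contains $\mbb E\,\varphi(P_{X|U})=(P_X,H(X|U),H(Y|U))$. Conversely, a point $\sum_u\lambda_u\varphi(q_u)$ of the hull with first component $P_X$ arises in this way from the law $\lambda_uq_u(x)P_{Y|X}(y|x)$. The pairs in question are thus an affine image of a compact slice of the hull.
\end{proof}

\subsection{Direct Proof}
The next lemma is the source coding step of \cite{AC}. We prove it by the method of \cite{LEG,LA}.

\begin{lemma}
\label{lem:source}
Let $U-X-Y$ with $U$ in a finite set $\mc U$. Suppose that $r>\Delta(U)$, or that $r=\Delta(U)=0$. Put $M=\lceil2^{nr}\rceil$, and let $\alpha,\delta>0$. For all large $n$, there are maps $\Phi:\mc X^n\to\mc U^n$, $b:\mc U^n\to\{1,\dots,M\}$ and $\psi$ such that $K=\Phi(X^n)$ and $\hat K=\psi(Y^n,b(K))$ satisfy
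\[
\mbb P[K\ne\hat K]\le\alpha,\qquad H(K)>n(I(U;X)-\delta).
\]
\end{lemma}
\begin{proof}
Assume that $P_U$ has full support. Let $(U^n,X^n,Y^n)$ be i.i.d.\ with law $P_{UXY}$, and write $p$ for its marginal and conditional mass functions. For each $u\in\mc U^n$, draw a standard exponential variable $E_u$ and a uniform label $b(u)\in\{1,\dots,M\}$, independently of each other and of everything else. Set
\[
\Phi(x)=\argmin_{u}\frac{E_u}{p(u|x)},\qquad
\psi(y,m)=\argmin_{u:\,b(u)=m}\frac{E_u}{p(u|y)}.
\]
Here $E_u/0=\infty$, ties are broken in a fixed order, and $\psi(y,m)$ is arbitrary if the label $m$ is unused. For constants $c_v\ge0$, conditioning on $E_u$ gives
\begin{equation}
\mbb P[E_v>c_vE_u\text{ for all }v\ne u]=\Big(1+\sum_{v\ne u}c_v\Big)^{-1}. \label{eq:race}
\end{equation}

Fix $(u,x,y)$ with $p(u,x,y)>0$, and suppose first that $r>\Delta(U)$. Given the labels, take
\[
c_v=\frac{p(v|x)}{p(u|x)}+\mbf 1\{b(v)=b(u)\}\frac{p(v|y)}{p(u|y)}.
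\]
The event in \eqref{eq:race} then forces $\Phi(x)=\psi(y,b(u))=u$. The mean of $1+\sum_{v\ne u}c_v$ over the labels is at most $1/p(u|x)+1/(Mp(u|y))$. Jensen's inequality therefore yields
\begin{equation}
\mbb P[K=\hat K=u\mid X^n=x,Y^n=y]\ge p(u|x)\,w(u,x,y), \label{eq:match}
\end{equation}
where $w(u,x,y)=\big(1+\frac{p(u|x)}{Mp(u|y)}\big)^{-1}$. By the law of large numbers, $\frac1n\log\frac{p(U^n|X^n)}{p(U^n|Y^n)}\to\Delta(U)<r$, so $w(U^n,X^n,Y^n)\to1$ in probability.

If instead $r=\Delta(U)=0$, then $M=1$ and $p(\cdot|x)=p(\cdot|x,y)=p(\cdot|y)$. The two terminals minimize the same function. Taking $c_v=p(v|x)/p(u|x)$ in \eqref{eq:race} gives \eqref{eq:match} with $w=1$.

In either case, put $\kappa=I(U;X)-\delta/2$ and
\[
\mc T=\{(u,x):p(x|u)\ge2^{n\kappa}p(x)\},\qquad
\mc A=\{K=\hat K,\ (K,X^n)\in\mc T\}.
\]
Since $p(u,x,y)=p(x,y)p(u|x)$, \eqref{eq:match} and the law of large numbers give
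\[
\mbb P[\mc A]\ge\mbb E\big[w(U^n,X^n,Y^n)\,\mbf 1\{(U^n,X^n)\in\mc T\}\big]\to1.
\]
For each $n$, fix values of $(E_u)$ and $b$ such that $a_n=\mbb P[\mc A]$, now a probability over the source alone, still tends to $1$. Then $\mbb P[K\ne\hat K]\le1-a_n$. Moreover, for each $u$,
\[
\mbb P[\{K=u\}\cap\mc A]\le\sum_{x:\,(u,x)\in\mc T}p(x)\le2^{-n\kappa}.
\]
Hence $H(K)\ge a_nH(K|\mc A)\ge a_n(n\kappa+\log a_n)$. Both claims follow for large $n$.
\end{proof}

Now let $U$ be a finitely valued maximizer in Theorem \ref{thm:cr}. Put $c=\log(|\mc U|+1)$, and let $\alpha,\delta>0$. If $\Delta(U)=0$, then Lemma \ref{lem:source} with $r=0$ gives \eqref{eq:cr} for $H_0=I(U;X)$ without using the channel.

Otherwise, obtain $U'$ by erasing $U$ independently with probability $\epsilon\in(0,1)$, where $\epsilon I(U;X)\le\delta/2$. Erasure multiplies both mutual informations by $1-\epsilon$, so we can choose $r$ with $\Delta(U')<r<C_\eta$. Apply Lemma \ref{lem:source} to $U'$, with $\alpha/2$ and $\delta/2$. Then $|\mc K|\le2^{cn}$ and $H(K)>n(I(U;X)-\delta)$.

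Terminal $A$ sends $b(K)$ using the code $\Gamma$ of size $\lceil2^{nr}\rceil$ from Section \ref{sec:tr}, with $\theta=\alpha/2$. Terminal $B$ decodes a label $\hat b$, chosen arbitrarily if decoding fails, and sets $L=\psi(Y^n,\hat b)$. Since $e$ is a maximum over messages,
\[
\mbb P[K\ne L\mid\mbf G=\mbf g]\le\mbb P[K\ne\hat K]+e(\Gamma,\mbf g).
\]
The right-hand side is at most $\alpha$ on a set of states of probability at least $1-\eta$. Thus $I(U;X)$ is achievable.

\subsection{Converse Proof}
Let $H_0$ be achievable, and take a protocol satisfying \eqref{eq:cr}. Lemma \ref{lem:conv} with $\tilde Y=Y^n$, together with Theorem \ref{thm:tr}, gives
\[
H(K|Y^n)\le nC_\eta+1+\alpha cn.
\]
Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the source, and put $U=(K,X^{J-1},J)$. The pair $(X_J,Y_J)$ has law $P_{XY}$ and is independent of $J$. Since $K$ is a function of $X^n$, we have $U-X_J-Y_J$ and
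\begin{align*}
nI(U;X_J)&=\sum_{i=1}^nI(K,X^{i-1};X_i)=I(K;X^n)=H(K),\\
nI(U;Y_J)&=\sum_{i=1}^nI(K,X^{i-1};Y_i)\ge\sum_{i=1}^nI(K,Y^{i-1};Y_i)=I(K;Y^n).
\end{align*}
The inequality holds because $Y^{i-1}$ is independent of $(K,Y_i)$ given $X^{i-1}$. Subtracting gives $n\Delta(U)\le H(K|Y^n)$. Therefore
\[
I(U;X_J)>H_0-\delta,\qquad\Delta(U)\le C_\eta+\frac1n+\alpha c.
\]
Let $\alpha,\delta\to0$ and $n\to\infty$. By Lemma \ref{lem:compact}, some $U$ with $U-X-Y$ satisfies $I(U;X)\ge H_0$ and $\Delta(U)\le C_\eta$. This proves Theorem \ref{thm:cr}. \hfill$\square$

\section{Proof of Theorem \ref{thm:univ}}
\label{sec:univ}
\subsection{Distance of a Codeword from a Subspace}
For $\mbf S\in\mbb C^{N_T\times n}$ with rows $s_1,\dots,s_{N_T}$ and a subspace $V\subseteq\mbb C^n$, define
\[
D(\mbf S,V)=\prod_{i=1}^{N_T}\frac1n\dist\big(s_i,\,V+\operatorname{span}\{s_1,\dots,s_{i-1}\}\big)^2.
\]
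Enlarging $V$ cannot increase $D(\mbf S,V)$. For a matrix $\mbf A$ with $n$ columns, put $\gamma(\mbf A)=\det(\frac1n\mbf A\mbf A^H)$. By Gram--Schmidt, $\det(\mbf A\mbf A^H)$ is the product of the squared distances of each row from the span of the earlier rows. Hence, for any $\mbf Z$ with $n$ columns,
\begin{equation}
\gamma\begin{pmatrix}\mbf Z\\ \mbf S\end{pmatrix}=\gamma(\mbf Z)\,D(\mbf S,\langle\mbf Z\rangle). \label{eq:gram}
\end{equation}
Call a random $\mbf S\in\mbb C^{N_T\times n}$ \emph{spherical} if its rows are independent and uniform on the sphere of radius $\sqrt n$ in $\mbb C^n$. Put $d=N_R+2N_T$.

\begin{lemma}
\label{lem:beta}
Let $n>d$, let $\mbf S$ be spherical, and let $V$ be a fixed subspace of dimension at most $N_R+N_T$. Then, for every $\rho>0$,
\[
\mbb P[D(\mbf S,V)\le2^{-\rho}]\le n^{dN_T}2^{-\rho(n-d)}.
\]
\end{lemma}
\begin{proof}
Condition on $s_1,\dots,s_{i-1}$. The subspace in the $i$th factor of $D$ is contained in one of dimension $d-1$. That factor is thus at least $\beta$, where $n\beta$ is the squared distance of $s_i$ from the larger subspace. By unitary invariance, $\beta$ has the law of $\sum_{j\le n-d+1}|\zeta_j|^2/\sum_{j\le n}|\zeta_j|^2$ with $\zeta_j$ i.i.d.\ $\mc N_{\mbb C}(0,1)$. This is the $\mathrm{Beta}(n-d+1,d-1)$ law, so
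\[
\mbb E\,\beta^{-(n-d)}=\frac{(n-1)!}{(n-d)!\,(d-2)!}\int_0^1(1-x)^{d-2}\,dx=\binom{n-1}{d-1}\le n^d.
\]
Integrating out the rows from last to first gives $\mbb E\,D(\mbf S,V)^{-(n-d)}\le n^{dN_T}$. Now apply Markov's inequality.
\end{proof}

\subsection{One Event for All States}
Fix $\rho$ with $R<\rho<R'$, and put $\epsilon=(R'-\rho)/(2N_R+N_T)$ and $M=\lceil2^{nR}\rceil$. By the spectral theorem, write $\mbf Q=\mbf B\mbf B^H$ with $\mbf B$ square and $\mbf B^H\mbf B$ diagonal. Draw independent spherical matrices $\mbf S_1,\dots,\mbf S_{2M}$, and use the codewords $\mbf t_\ell=\mbf B\mbf S_\ell$. They satisfy \eqref{eq:power}, because
\[
\tr(\mbf t_\ell\mbf t_\ell^H)=\tr(\mbf B^H\mbf B\,\mbf S_\ell\mbf S_\ell^H)=n\tr\mbf Q.
\]
The decoding region $\mc D_\ell$ consists of the outputs $\mbf z$ for which $\ell$ is the only index with $D(\mbf S_\ell,\langle\mbf z\rangle)\le2^{-\rho}$.

Stack the normalized noise and $\mbf S_\ell$ into the matrix
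\[
\mbf A_\ell=\begin{pmatrix}\bs\xi^n/\sigma\\ \mbf S_\ell\end{pmatrix}\in\mbb C^{(N_R+N_T)\times n}.
\]
Let $\mc F_\ell$ be the event that both of the following hold:
\begin{gather}
2^{-\epsilon}\mbf I\preceq\tfrac1n\mbf A_\ell\mbf A_\ell^H\preceq2^{\epsilon}\mbf I, \label{eq:a}\\
D(\mbf S_j,\langle\mbf A_\ell\rangle)>2^{-\rho}\quad\text{for all }j\ne\ell. \label{eq:b}
\end{gather}
Neither condition involves the state.

\begin{lemma}
\label{lem:key}
On $\mc F_\ell$, we have $\mbf g\mbf t_\ell+\bs\xi^n\in\mc D_\ell$ for every $\mbf g$ with $f(\mbf g,\mbf Q)\ge R'$.
\end{lemma}
\begin{proof}
Put $\mbf C=\mbf g\mbf B/\sigma$ and $\mbf Z=(\mbf g\mbf t_\ell+\bs\xi^n)/\sigma$, which has the same row span as the output. Then
\begin{equation}
\begin{pmatrix}\mbf Z\\ \mbf S_\ell\end{pmatrix}=\begin{pmatrix}\mbf I&\mbf C\\ \mbf 0&\mbf I\end{pmatrix}\mbf A_\ell. \label{eq:shear}
\end{equation}
In particular, $\langle\mbf Z\rangle\subseteq\langle\mbf A_\ell\rangle$. By \eqref{eq:b}, every $j\ne\ell$ therefore has
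\[
D(\mbf S_j,\langle\mbf Z\rangle)\ge D(\mbf S_j,\langle\mbf A_\ell\rangle)>2^{-\rho}.
\]

It remains to check the index $\ell$. By \eqref{eq:a} and \eqref{eq:shear}, $\frac1n\mbf Z\mbf Z^H\succeq2^{-\epsilon}(\mbf I+\mbf C\mbf C^H)$. Since $\mbf C\mbf C^H=\sigma^{-2}\mbf g\mbf Q\mbf g^H$, this gives $\gamma(\mbf Z)\ge2^{f(\mbf g,\mbf Q)-\epsilon N_R}$. The square matrix in \eqref{eq:shear} has determinant $1$, so \eqref{eq:gram} and \eqref{eq:a} yield
\[
D(\mbf S_\ell,\langle\mbf Z\rangle)=\frac{\gamma(\mbf A_\ell)}{\gamma(\mbf Z)}\le2^{\epsilon(2N_R+N_T)-f(\mbf g,\mbf Q)}\le2^{-\rho}.\qedhere
\]
\end{proof}

The rows of $\mbf A_\ell$ can be generated as independent standard complex Gaussian vectors, with the last $N_T$ rescaled to length $\sqrt n$. By the law of large numbers, the scale factors tend to $1$ and $\frac1n\mbf A_\ell\mbf A_\ell^H\to\mbf I$ in probability. So \eqref{eq:a} fails with probability $o(1)$. For $j\ne\ell$, the matrix $\mbf S_j$ is independent of $\mbf A_\ell$. Lemma \ref{lem:beta} and the union bound thus give
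\[
\theta_n:=\mbb P[\mc F_\ell^c]\le o(1)+2M\,n^{dN_T}2^{-\rho(n-d)}\to0,
\]
because $\rho>R$. By symmetry, $\theta_n$ does not depend on $\ell$.

Fix $\mbf S_1,\dots,\mbf S_{2M}$ so that the probabilities of the events $\mc F_\ell^c$, now over the noise alone, average at most $\theta_n$. At least $M$ of them are at most $2\theta_n$. Keep $M$ such codewords with their decoding regions. By Lemma \ref{lem:key}, the resulting code has $e(\Gamma,\mbf g)\le2\theta_n$ for every $\mbf g$ with $f(\mbf g,\mbf Q)\ge R'$. Since $2\theta_n\le\theta$ for large $n$, Theorem \ref{thm:univ} follows. \hfill$\square$

\section{Conclusion}
\label{sec:concl}
We have proved the outage transmission and outage CR capacity formulas of \cite{EWDB} for finite sources, every state distribution and every $0\le\eta<1$, with or without state information at the receiver. Uniformity in the state follows from the identity \eqref{eq:shear}. Wrong codewords are excluded by a subspace that does not depend on the gain, and the correct one is accepted by a determinant computation. It would be interesting to know whether the same argument can handle several transmitters or channels with intersymbol interference.

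\end{document}
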